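# The exact price of plug-and-play fault detection for linear large-scale systems with bounded uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much fault sensitivity is lost when the diagnosers of a large-scale system are designed in a Plug-and-Play (PnP) fashion. We consider linear subsystems with fully measured state, component-wise bounded disturbances and measurement errors, and deterministic diagnosers that must never raise a false alarm. Memory, message size and detection time are unlimited. However, no bound on the network size is known, and subsystem names are guaranteed to be distinct only within a distance $r\ge2$. Let $\kappa$ bound the ratio of the measurement uncertainty imported from neighbours to the local disturbance bound.

On every interconnection graph $G$, the worst-case ratio between the detection limits of the best PnP scheme and the best centralized detector is exactly $1+\kappa\beta_r(G)$, where $\beta_r(G)$ measures the non-amenability of a cover of $G$. If $G$ has no cycle of length at most $r$, then $\beta_r(G)=\max\{0,1-1/\delta\}$, where $\delta$ is the maximum number of edges per vertex in a subgraph. For $r=2$, the ratio is therefore one exactly on the graphs with at most one cycle. For $r\ge3$, it is undecidable whether the ratio is one. For faults confined to one subsystem, its supremum over all graphs is $1/\big(1-(\kappa/(1+\kappa))^{\lfloor r/2\rfloor+1}\big)$.

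## 1 Introduction

A Large-Scale System (LSS) whose components are connected and disconnected during operation is hard to monitor with a detector built from a global model. Riverso, Boem, Ferrari-Trecate and Parisini [1] proposed a PnP Fault Detection (FD) architecture for this setting. Each diagnoser is designed from local models, communicates with nearby diagnosers, and raises no false alarm under bounded uncertainty, also when subsystems are unplugged. They gave a sufficient condition for detectability and observed that their thresholds are conservative.

Later work added fault isolation [2], introduced partition-based observers with stochastic thresholds [3], and studied how the decomposition affects a given detector [4]. Particular centralized and decentralized tests for Gaussian systems are compared in [5]. An irreducible gap in error probability for decentralized statistical decisions is proved in [6]. These results leave open how much of the conservatism in [1] is due to the chosen thresholds, and how much is forced by local design.

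In this paper we answer that question for linear LSSs. The obstruction is already visible with four subsystems joined pairwise by lines whose flows are poorly measured. Suppose that each subsystem accurately measures a net inflow of one unit. A centralized detector adds the four readings and concludes that a fault is present. On the infinite tree of degree three, the same readings are healthy: each subsystem receives two units and passes one on. A large finite part of that tree is a legitimate network, assembled from copies of the same four subsystems. A locally designed diagnoser can never exclude that it sits deep inside such a network, so it must remain silent.

### Novelties

The results concern deterministic schemes without false alarms, with no bound on the network size and with names that are distinct within distance $r$. Theorem 1 identifies an optimal scheme of this kind. For linear subsystems with fully measured state, we then prove the following.

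1. The worst-case loss with respect to centralized detection is exactly $1+\kappa\beta_r(G)$ on every graph $G$ (Theorem 2).
2. The constant $\beta_r(G)$ has a closed form when $G$ has no cycle of length at most $r$. It vanishes exactly when an associated group is amenable. For $r\ge3$, no algorithm distinguishes $\beta_r(G)=0$ from $\beta_r(G)\ge1-\varepsilon$ (Theorem 3).
3. For faults in one subsystem, the worst-case loss over all graphs is found exactly (Theorem 4). On the extremal networks, the detectability condition of [1], including its factor two, is asymptotically optimal among all these schemes (Section 5.2).

Several tools come from other fields. The indistinguishability of a network from its covers is due to Angluin [7], and Theorem 1 adapts that argument to dynamical systems. Unfolding has been applied to local approximation of linear programs in [8]. The cover that we use is the $r$-local cover of Diestel, Jacobs, Knappe and Kurkofka [9]. Bounded flows that create mass everywhere are the "Ponzi schemes" that characterize non-amenability in the work of Block and Weinberger [10]. Lemma 1 is a weighted version with a sharp constant.

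The closest results that we know are [11] and [12]. Butti and Dalmau [11] show that anonymous agents who *know the network size* can decide a finite-domain constraint problem exactly when its constraints are preserved by symmetric operations of all arities. Linear constraints are preserved by averages, so their obstruction is absent here. Chalopin, Godard and Naudin [12] show that an agent who sees triangles can explore an anonymous graph and halt exactly when a certain cover is finite, and that the number of moves has no computable bound. In our problem amenability takes the place of finiteness, and the loss is quantified exactly.

Section 2 defines the problem and Section 3 gives the optimal architecture. Section 4 contains the detectability results, Section 5 gives examples, and Section 6 concludes. Two proofs are deferred to the appendices.

**Notation.** The set $\{a,\dots,b\}$ is written $a:b$, and $x^+$ is the signal $x$ advanced by one step. Absolute values and inequalities of vectors and matrices are entry-wise, and $(a)_+=\max\{a,0\}$. Graphs are simple and undirected, and $i\sim j$ denotes adjacency. We use Reiter's form of the definition of amenability [13].

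**Definition 1 (Amenable group).** A group $\Gamma$ with a finite generating set $S$ is *amenable* if, for every $\varepsilon>0$, some finitely supported probability distribution $\nu$ on $\Gamma$ satisfies $\sum_\gamma|\nu(\gamma s)-\nu(\gamma)|\le\varepsilon$ for all $s\in S$. The property does not depend on $S$.

## 2 System definition

A *network* consists of a finite connected graph $G=(V,E)$ with $M\ge2$ vertices and one subsystem at each vertex:

$$x_i^+=f_i(x_i,\psi_i,u_i)+w_i+\phi_i,\qquad y_i=x_i+\varrho_i. \tag{1}$$

Here $x_i\in\mathbb R^{n_i}$ is the state, $\psi_i=(x_j)_{j\sim i}$, and $u_i$ is the input. The signals $w_i$, $\varrho_i$ and $\phi_i$ are the disturbance, the measurement error and the fault. As in [1], *unplugging* a subsystem removes it and replaces its state by zero in the equations of its neighbours.

**Assumption 1.**

(I) The functions $f_i$ are continuous.

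(II) The signals $w_i$ and $\varrho_i$ are arbitrary, subject to known bounds $|w_i(t)|\le\bar w_i$ and $|\varrho_i(t)|\le\bar\varrho_i$.

(III) Initial states and inputs are arbitrary, and $u_i$ is known at subsystem $i$.

A *run* is a solution of (1) for $t\ge0$ that respects these bounds. It is *healthy* if $\phi=0$. Its *record* is the pair of signals $(y,u)$.

Each subsystem has a name. Fix an integer $r\ge2$. A network is *$r$-named* if distinct subsystems at distance at most $r$ have distinct names. This can be checked locally during a plug-in. The case $r=2$ says only that a subsystem can tell itself and its neighbours apart. The *data sheet* of subsystem $i$ lists its name, the bounds $\bar w_i,\bar\varrho_i$, and the function $f_i$, whose arguments are labelled by the neighbours' names.

**Definition 2 (PnP scheme).** An *$r$-scheme* is a rule that assigns a diagnoser to each subsystem, using only the data sheets of that subsystem and its neighbours.

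- A diagnoser is a deterministic machine that reads $y_i(t),u_i(t)$ at each time $t$ and may raise an alarm.
- Between samples, neighbouring diagnosers exchange messages for a finite number of synchronous rounds, prescribed by the scheme as a function of $t$. Memory, computation and message size are unlimited.
- No alarm may be raised in a healthy run of any $r$-named network.

Messages may carry models as well as measurements. Overlapping decompositions are included, since the owner of a shared variable can relay its measurement and the consensus terms. On linear networks, the architecture of [1] has this form for every $r\ge2$.

A *centralized detector* knows the whole network, reads the whole record, and raises no alarm in its healthy runs. A scheme or detector *detects* $\phi$ if an alarm is eventually raised in every run with fault $\phi$. For a fault profile $\phi\ne0$, the *detection limits* are

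$$\begin{aligned}\alpha_r(\phi)&=\inf\{\alpha\ge0:\text{some } r\text{-scheme detects }\alpha\phi\},\\ \alpha_c(\phi)&=\inf\{\alpha\ge0:\text{some centralized detector detects }\alpha\phi\}.\end{aligned}$$

The quantitative results need a further assumption, with a parameter $\kappa\in(0,\infty)$.

**Assumption 2.** The dynamics are linear, $f_i=A_{ii}x_i+\sum_{j\sim i}A_{ij}x_j+B_iu_i$, and

$$\sum_{j\sim i}|A_{ij}|\,\bar\varrho_j\le\kappa\,\bar w_i\qquad\text{for all } i\in V. \tag{2}$$

Large values of $\kappa$ describe accurate models with noisy interconnection measurements.

**Definition 3 (Price of PnP).** The number $P_r(G,\kappa)$ is the least $P$ such that $\alpha_r(\phi)\le P\alpha_c(\phi)$ for all $r$-named networks on $G$ satisfying Assumptions 1 and 2, and all $\phi\neq0$. The number $P^1_r(G,\kappa)$ is defined in the same way, with $\phi$ supported on one subsystem.

## 3 The optimal fault detection architecture

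In this section only Assumption 1 is used.

### 3.1 The local cover

Fix a base vertex $o\in V$. Call two walks from $o$ equivalent if one can be turned into the other by inserting and deleting closed subwalks of length at most $r$. The equivalence classes are the vertices of the *$r$-local cover* $G_r$ [9].

Let $\pi(v)$ be the common endpoint of the walks in the class $v$, and let $F_i=\pi^{-1}(i)$ be the *fibre* over $i$. For $v\in F_i$ and $j\sim i$, appending the step to $j$ gives a class $vj$. These classes are the neighbours of $v$. Since $r\ge2$, we have $(vj)i=v$, so $v\mapsto vj$ is a bijection from $F_i$ to $F_j$.

The classes of closed walks form a group $\Gamma_r(G)$. It is the fundamental group $\pi_1(G)$ with all closed walks of length at most $r$ made trivial. Up to isomorphism, $G_r$ and $\Gamma_r(G)$ do not depend on $o$. If $G$ has no cycle of length at most $r$, these short closed walks reduce to a point by removing backtracks, and $G_r$ is the universal covering tree.

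Place a copy of subsystem $\pi(v)$, with the same name, at each vertex $v$ of $G_r$. If $G$ is $r$-named, so is this possibly infinite network. Indeed, a path of length at most $r$ between equal names projects to a closed walk, and such a walk lifts to a closed walk.

A record $(y,u)$ on $G$ is *$r$-consistent* if some healthy run on $G_r$ has output $y_{\pi(v)}$ and input $u_{\pi(v)}$ at every vertex $v$.

### 3.2 The diagnosers

A diagnoser represents a walk $W$ by its sequence of names. We write $\pi(W)$ for the endpoint of $W$.

> **Algorithm 1: diagnoser for subsystem $i$**
>
> (I) After each sample, send all stored data sheets, samples and messages to all neighbours.
>
> (II) At time $2n$, introduce unknowns $x_W(t)$ for $t\in0:n$ and all walks $W$ from $i$ of length at most $n$. With $l=\pi(W)$, impose:
>
> - $|x_W(t)-y_l(t)|\le\bar\varrho_l$;
> - $|x_W(t+1)-f_l(x_W(t),(x_{Wj}(t))_{j\sim l},u_l(t))|\le\bar w_l$, whenever these unknowns exist;
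> - $x_W=x_{W'}$, whenever $W'$ results from $W$ by deleting a subwalk of length at most $r$ whose ends have the same name.
>
> (III) Raise an alarm if the constraints are infeasible.

The data needed in Step (II) arrive during the $n$ rounds between times $n$ and $2n$. For linear subsystems, Step (III) is a linear program. Its size grows with time, so the algorithm serves as a benchmark and is not proposed for implementation.

**Theorem 1.** *Consider a run of an $r$-named network under Assumption 1.*

*(a) If the record is $r$-consistent, no $r$-scheme raises an alarm.*

*(b) Algorithm 1 is an $r$-scheme. If the record is not $r$-consistent, each of its diagnosers raises an alarm in finite time.*

*Proof.* (a) Suppose that diagnoser $i$ raises an alarm after reading the samples $0:T$ and completing $R$ rounds in total. Choose $v_0\in F_i$, put $\ell=R+T+2$, and unplug all subsystems of $G_r$ at distance greater than $\ell$ from $v_0$. What remains is a finite $r$-named network $H$.

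Run $H$ with the initial states, inputs, disturbances and measurement errors of a healthy run on $G_r$ that witnesses consistency. This run of $H$ is healthy. By induction on $t$, the two runs have the same states at time $t$ within distance $\ell-t$ of $v_0$.

Hence every $v$ within distance $R$ of $v_0$ reads the same samples as $\pi(v)$ up to time $T$. It also has the same diagnoser, because unplugging changed only the data sheets at distance $\ell$. By induction on $m$, after $m$ rounds every diagnoser within distance $R-m$ of $v_0$ is in the same state as its counterpart in $G$. Thus $v_0$ raises a false alarm, a contradiction.

(b) In an $r$-named network, a walk of length at most $r$ is closed exactly when its ends have the same name. In a healthy run, $x_W=x_{\pi(W)}$ therefore satisfies all constraints, and no alarm is raised.

Suppose that diagnoser $i$ never raises an alarm. Each unknown ranges over a compact box, and each constraint is closed and involves finitely many unknowns. By compactness, all constraints for all $n$ have a common solution. It is constant on equivalence classes of walks, so it defines a healthy run on $G_r$ with the required record. ∎

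**Remark 1.** Part (a) uses the absence of false alarms only on finite networks assembled from copies of the given subsystems. It applies even if the scheme is tailored to $G$, and even if all names in $G$ happen to be distinct.

If names are *guaranteed* to be globally unique, diagnosers with unlimited memory can rebuild the global model and act as a centralized detector. Unique identifiers are not enough when diagnosers have bounded size. The proof uses the Ramsey argument of Naor and Stockmeyer [14].

**Proposition 1.** *Let subsystems also carry distinct serial numbers in $\mathbb N$, and let the design rule use those of a subsystem and its neighbours. Suppose that, for fixed data sheets, the rule can output only finitely many diagnosers, and that it gives no false alarm under any numbering. Then every $r$-named network has a numbering for which Theorem 1(a) holds.*

*Proof.* Let $V=1:M$. Colour each set $\{s_1<\dots<s_M\}\subset\mathbb N$ by the tuple of diagnosers obtained when $i$ is numbered $s_i$. There are finitely many colours, so Ramsey's theorem gives an infinite set $I$ whose $M$-subsets all have one colour. Number $G$ increasingly from $I$.

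Given the network $H$ of the preceding proof, choose sufficiently large finite blocks $I_1<\dots<I_M$ in $I$, and give the vertices over $i$ distinct numbers from $I_i$. A vertex $v$ and its neighbours lie in distinct fibres, so their numbers extend to an increasing numbering of $G$ from $I$. Hence every $v$ within distance $R$ of $v_0$ receives the diagnoser of $\pi(v)$. The rest of the proof is unchanged. ∎

## 4 Fault detectability analysis

From now on Assumptions 1 and 2 hold.

### 4.1 Undetectable faults

For a signal $e$ on $G$, define

$$(Le)_i=e_i^+-A_{ii}e_i-\sum_{j\sim i}A_{ij}e_j,$$

and define $L$ on $G_r$ in the same way. The *residual* $s_i=(Ly)_i-B_iu_i$ of a run satisfies $s=L\varrho+w+\phi$.

Let $K$ be the set of signals $L\varrho+w$ on $G$, with $\varrho$ and $w$ within their bounds. Let $K_r$ be the set of signals $s$ on $G$ whose lift $s\circ\pi$ has this form on $G_r$. Both sets are convex and symmetric. A record is $r$-consistent exactly when its residual lies in $K_r$.

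By Theorem 1, no $r$-scheme detects $\phi$ if and only if $\phi+K$ meets $K_r$. The same compactness argument, applied on $G$, shows that no centralized detector detects $\phi$ if and only if $\phi+K$ meets $K$. Therefore

$$\alpha_r(\phi)=\sup\{\alpha:\alpha\phi\in K_r+K\},\qquad \alpha_c(\phi)=\sup\{\alpha:\alpha\phi\in2K\}. \tag{3}$$

The residual does not depend on $u$, so feedback and probing inputs do not change these limits.

### 4.2 The exact price

An *averaging weight* is a finitely supported function $\mu\ge0$ on the vertices of $G_r$ that sums to one on every fibre. Set

$$D_{ij}(\mu)=\frac12\sum_{v\in F_i}|\mu(v)-\mu(vj)|,\qquad D(\mu)=\max_{ij\in E}D_{ij}(\mu),\qquad \beta_r(G)=\inf_\mu D(\mu),$$

where the infimum is over averaging weights. Clearly $0\le\beta_r(G)\le1$.

**Theorem 2.** *For every finite connected graph $G$, every $r\ge2$ and every $\kappa>0$,*

$$P_r(G,\kappa)=1+\kappa\,\beta_r(G).$$

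*The value is approached by networks with nilpotent state matrix, strictly positive measurement error bounds, and step faults.*

The lower bound rests on the following lemma. It provides a lossless flow on $G_r$ whose net outflows equal those of a flow on $G$ that has imbalance $2\beta_r(G)$ on every edge.

**Lemma 1.** *Write $\beta=\beta_r(G)$. There exist weights $c_{ij}=c_{ji}\ge0$ with $\sum_{e\in E}c_e=1$, numbers $b_i$ with $\sum_ib_i=2\beta$, numbers $\zeta_{ij}\in[-1,1]$ for $i\sim j$, and an antisymmetric function $g$ on adjacent pairs of $G_r$ with $|g|\le1$, such that*

$$\sum_{j\sim i}c_{ij}\,g(v,vj)=\sum_{j\sim i}c_{ij}\,\zeta_{ij}=b_i\quad(v\in F_i),\qquad \zeta_{ij}+\zeta_{ji}=2\beta\quad(ij\in E). \tag{4}$$

*Proof.* Let $Y$ be the space of finitely supported real functions $\mu$ on the vertices of $G_r$ that have the same sum $m(\mu)$ on every fibre. We first show that

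$$\beta\,|m(\mu)|\le D(\mu)\qquad(\mu\in Y). \tag{5}$$

By homogeneity, assume $m(\mu)=1$. Let $m_i\ge1$ be the sum of the positive part $\mu_+$ over $F_i$. The function $\nu$ equal to $\mu_+/m_i$ on $F_i$ is an averaging weight. Label the ends of an edge $ij$ so that $m_i\ge m_j$. Since fibre sums are equal,

$$D_{ij}(\nu)=\sum_{v\in F_i}\big(\nu(v)-\nu(vj)\big)_+\le\frac1{m_i}\sum_{v\in F_i}\big(\mu_+(v)-\mu_+(vj)\big)_+\le\sum_{v\in F_i}\big(\mu(v)-\mu(vj)\big)_+=D_{ij}(\mu).$$

This proves (5).

Orient the edges of $G$, and orient their lifts accordingly. On finitely supported functions $h$ on the oriented edges of $G_r$, use the norm

$$\|h\|=\max_{e\in E}\sum_{a\text{ over }e}|h(a)|.$$

The gradient $\nabla\mu(v,v')=\mu(v)-\mu(v')$ has norm $2D(\mu)$. By (5), the map $\nabla\mu\mapsto2\beta m(\mu)$ is a well-defined linear functional of norm at most one on $\nabla Y$.

By the Hahn–Banach theorem, it extends to a functional $h\mapsto\sum_aJ(a)h(a)$ of norm at most one. Testing on functions equal to $\pm1$ on one lift of each edge gives

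$$\sum_{e\in E}\ \sup_{a\text{ over }e}|J(a)|\le1.$$

Choose $c_e$ at least as large as these suprema, with sum one. On the lifts of $e$, put $g=J/c_e$, or $g=0$ if $c_e=0$, and extend $g$ antisymmetrically. Summation by parts gives

$$\sum_{i\in V}\sum_{v\in F_i}\mu(v)\sum_{j\sim i}c_{ij}\,g(v,vj)=2\beta\,m(\mu)\qquad(\mu\in Y).$$

Taking for $\mu$ the difference of two point masses in $F_i$ shows that the innermost sum has a common value $b_i$ on $F_i$. Taking one point mass in each fibre gives $\sum_ib_i=2\beta$.

Finally, choose averaging weights $\mu_n$ with $D(\mu_n)\to\beta$. Along a subsequence, all the limits $\zeta_{ij}=\lim_n\sum_{v\in F_i}\mu_n(v)g(v,vj)$ exist. They satisfy $|\zeta_{ij}|\le1$ and $\sum_jc_{ij}\zeta_{ij}=b_i$. Moreover,

$$\zeta_{ij}+\zeta_{ji}=\lim_n\sum_{v\in F_i}\big(\mu_n(v)-\mu_n(vj)\big)g(v,vj)\le2\beta.$$

The $c$-weighted average of the left side over all edges is $\sum_ib_i=2\beta$. Hence equality holds wherever $c_{ij}>0$. On edges with $c_{ij}=0$, redefine $\zeta_{ij}=\zeta_{ji}=\beta$. ∎

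*Proof of Theorem 2.* **Upper bound.** Let $s\in K_r$, with $s\circ\pi=L\tilde\varrho+\tilde w$, and let $\mu$ be an averaging weight. The averages

$$\varrho_i=\sum_{v\in F_i}\mu(v)\tilde\varrho_v,\qquad w_i=\sum_{v\in F_i}\mu(v)\tilde w_v$$

respect the bounds. Averaging the equations over $F_i$ gives

$$s_i=(L\varrho)_i+w_i+\sum_{j\sim i}A_{ij}\sum_{v\in F_i}\big(\mu(vj)-\mu(v)\big)\tilde\varrho_{vj}.$$

By (2), the last term is bounded by $2\kappa D(\mu)\bar w_i$. Thus $K_r\subseteq(1+2\kappa D(\mu))K$, and $K_r+K\subseteq(1+\kappa D(\mu))\,2K$. Apply (3) and take the infimum over $\mu$.

**Lower bound.** Take the objects of Lemma 1, orient $G$, and fix $\eta>0$. Subsystem $i$ has a state $z_{ij}$ for each neighbour $j$, a state $p_i$, and a state $\xi_{ij}$ for each edge directed from $i$ to $j$. They represent the flow into a line, the net outflow, and the imbalance of a line:

$$\begin{aligned}
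z_{ij}^+&=u_{ij}+w, &&\bar w=1, &&\bar\varrho=1,\\
p_i^+&=\textstyle\sum_{j\sim i}c_{ij}z_{ij}, &&\bar w=0, &&\bar\varrho=\eta,\\
\xi_{ij}^+&=z_{ij}+z_{ji}+w, &&\bar w=1/\kappa, &&\bar\varrho=\eta.
\end{aligned} \tag{6}$$

Each row has its own disturbance $w$. The only coupling is the term $z_{ji}$, so (2) holds. The square of the state matrix is zero.

Let $\chi$ be the unit step at a time $T_0$, and let $\phi$ equal $-\chi$ in every $\xi$-row and zero elsewhere. We compare two runs. In both, $u=0$, the states $p,\xi$ start at zero and are measured exactly, and the measurement error of each $z$ is $-z$. Any trajectory with $|z|\le1$ is produced by an admissible disturbance.

- On $G$, take the fault $(2\beta+2/\kappa)\phi$, the states $z_{ij}=\zeta_{ij}\chi$, and $w=\chi/\kappa$ in the $\xi$-rows.
- On $G_r$, take no fault, the value $g(v,vj)\chi$ for the copy of $z_{ij}$ at $v$, and $w=-\chi/\kappa$ in the $\xi$-rows.

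By (4), both runs have $p_i^+=b_i\chi$ and $\xi_{ij}^+=-\chi/\kappa$, and all $z$-measurements are zero. The faulty record is therefore $r$-consistent, so $\alpha_r(\phi)\ge2\beta+2/\kappa$.

In any run on $G$, the $z$-terms cancel in $\sum_ec_e\xi_e^+-\sum_ip_i^+$. Under the fault $\alpha\phi$, the measured value of this expression is within $\tau=1/\kappa+(M+1)\eta$ of $-\alpha\chi$. Comparing its magnitude with $\tau$ gives no false alarm and detects every $\alpha>2\tau$. Hence

$$P_r(G,\kappa)\ge\frac{1+\kappa\beta}{1+\kappa(M+1)\eta}.$$

Let $\eta\to0$. ∎

### 4.3 Dependence on the interconnection graph

Let $\delta(G)$ be the maximum of $|E(H)|/|V(H)|$ over the nonempty subgraphs $H$ of $G$.

**Theorem 3.** *Let $G$ be a finite connected graph and $r\ge2$.*

*(a) We have $\beta_r(G)\le\big(1-1/\delta(G)\big)_+$, with equality if $G$ has no cycle of length at most $r$. In particular,*

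$$P_2(G,\kappa)=1+\kappa\Big(1-\frac1{\delta(G)}\Big)_+,$$

*which equals one if and only if $G$ has at most one cycle.*

*(b) We have $\beta_r(G)=0$ if and only if $\Gamma_r(G)$ is amenable.*

*(c) Fix $r\ge3$ and $0<\varepsilon<1$. No algorithm, given $G$, distinguishes the case $\beta_r(G)=0$ from the case $\beta_r(G)\ge1-\varepsilon$.*

*Proof.* See Appendix A. ∎

**Remark 2.** For all $d\ge3$ and all $r$, there are $d$-regular graphs with no cycle of length at most $r$ [15]. Their price is $1+\kappa(1-2/d)$, so $\sup_GP_r(G,\kappa)=1+\kappa$ for every $r$.

The factor $1+\kappa$ is already achieved when each diagnoser receives only its neighbours' measurements. Let diagnoser $i$ test whether its residual so far can be written as $s_i=\varrho_i^+-A_{ii}\varrho_i+w_i'$, with $|\varrho_i|\le\bar\varrho_i$ and $|w_i'|\le\bar w_i+\sum_{j\sim i}|A_{ij}|\bar\varrho_j$. Healthy runs pass this test. If all tests pass forever, compactness and (2) give $s\in(1+2\kappa)K$, so every undetected fault lies in $(1+\kappa)2K$. In the worst case over graphs, all further communication gains nothing.

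### 4.4 Faults in one subsystem

The fault in (6) acts on many subsystems. For a fault in one subsystem the loss can still be arbitrarily large, but increasing $r$ now helps on all graphs.

**Theorem 4.** *Let $r\ge2$, $\kappa>0$, $k=\lfloor r/2\rfloor$ and $q=\kappa/(1+\kappa)$. For every finite connected graph $G$,*

$$\frac{\kappa\,\beta_r(G)}{2|E|}\le P_r^1(G,\kappa)\le\frac1{1-q^{k+1}}.$$

*Moreover, $\sup_GP_r^1(G,\kappa)=1/(1-q^{k+1})$.*

*Proof.* See Appendix B. ∎

Thus a single-fault price of at most $1+\varepsilon$ holds on all graphs if and only if

$$\lfloor r/2\rfloor+1\ge\frac{\ln(1+1/\varepsilon)}{\ln(1+1/\kappa)}.$$

## 5 Examples

### 5.1 Rings, power networks and grids

The two case studies in [1] use a ring and a five-area power network whose only cycle passes through areas 2, 3, 4 and 5. By Theorem 3(a), both graphs have price one for every $r$. For linear plants on these graphs, local design causes no loss of eventual detectability.

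Now add a tie-line between areas 3 and 5. Then $\delta=5/4$ and $P_2=1+\kappa/5$. Names that are distinct within distance three restore price one, because the two triangles generate all cycles and $\Gamma_3$ is trivial.

For the $n\times n$ grid, $2-2/n\le\delta\le2$. Hence $P_2=P_3$ tends to $1+\kappa/2$ as $n\to\infty$. For $r=4$ the unit squares make $\Gamma_4$ trivial, and the price is one. All these values are worst cases over the linear plants on the given graph.

### 5.2 Sharpness of the detectability condition of [1]

Consider the networks of Appendix B.3, which depend on a degree $d$ and a measurement error bound $\eta$. A step fault of size $\alpha$ acts on one scalar equation. That equation has imported measurement uncertainty $1$, disturbance bound $1/\kappa$, and no dependence on its own state.

Apply the detector of [1] with filter parameter $\lambda\in(0,1)$, sharing the parent variables. Its threshold for this equation tends to

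$$\frac{1+1/\kappa+(1+2\lambda)\eta}{1-\lambda},$$

and the filtered fault tends to $\alpha/(1-\lambda)$. The sufficient condition of [1, Section 5] asks that the filtered fault exceed twice the threshold. It therefore holds whenever

$$\alpha>2(1+1/\kappa)+6\eta.$$

Appendix B.3 shows that no $r$-scheme detects the fault when

$$\alpha\le2(1+1/\kappa)(1-2/d).$$

The two bounds meet as $d\to\infty$ and $\eta\to0$. In this limit no $r$-scheme improves on [1]. A centralized detector improves on it by the factor $1/(1-q^{k+1})$, which for $r=2$ is $(1+\kappa)^2/(1+2\kappa)>\kappa/2$.

## 6 Concluding remarks

For linear LSSs with bounded uncertainty and fully measured state, we have determined the worst-case loss of fault sensitivity caused by PnP design with locally distinct names. The loss persists under unlimited communication, and on each graph it is described by the single number $\beta_r(G)$.

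The upper bounds concern eventual detection with unlimited memory. They do not say which delay or memory is needed to approach the optimum. Theorem 1 covers continuous nonlinear subsystems, but the averaging argument uses linearity, and we have not determined the price in the nonlinear case. Schemes that tolerate a positive false-alarm probability are also outside our analysis.

## Appendix A: Proof of Theorem 3

We first show that, if a subgraph $H$ of $G$ has at least one edge and its preimage in $G_r$ is a forest, then

$$\beta_r(G)\ge1-\frac{|V(H)|}{|E(H)|}. \tag{7}$$

For an averaging weight, $1-D_{ij}(\mu)=\sum_{v\in F_i}\min\{\mu(v),\mu(vj)\}$. Root each tree of the forest, and charge each edge to its endpoint farther from the root. No vertex is charged twice. Hence $\sum_{e\in E(H)}(1-D_e(\mu))\le|V(H)|$, which gives (7).

**Part (a).** If $G$ has no cycle of length at most $r$, then $G_r$ is a tree, and (7) gives the lower bound.

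For the upper bound, put $\theta=\min\{1,1/\delta(G)\}$. Every set $E'\subseteq E$ touches at least $\theta|E'|$ vertices. By the max-flow min-cut theorem, there are numbers $a_{i,e}\ge0$, for $i\in e$, with

$$\sum_{i\in e}a_{i,e}=\theta,\qquad\sum_{e\ni i}a_{i,e}\le1.$$

They form a fractional matching in the bipartite vertex–edge incidence graph, and so a convex combination of matchings. Draw a matching from this combination, and let $Q\subseteq E$ be the set of matched edges. Each edge lies in $Q$ with probability $\theta$. Each component of $(V,Q)$ has no more edges than vertices, so it is a tree $T$ with at most one additional edge $ij$.

Fix $n\ge1$ and define an averaging weight $\mu^Q$ one component at a time. If there is no additional edge, use the indicator of one lift of $T$. Otherwise, choose a lift $T_1$ of $T$. Given $T_l$, with vertex $v$ over $i$, let $T_{l+1}$ be the lift of $T$ that contains $vj$. Use the average of the indicators of $T_1,\dots,T_n$.

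Then $D_e(\mu^Q)=0$ on the edges of $T$, and $D_{ij}(\mu^Q)\le1/n$ because the difference telescopes. On edges outside $Q$ we have $D_e(\mu^Q)\le1$. By convexity, the expectation $\mu$ of $\mu^Q$ satisfies $D(\mu)\le\theta/n+1-\theta$. Let $n\to\infty$.

Finally, a connected graph has $\delta\le1$ exactly when it has at most one cycle.

**Part (b).** Fix a spanning tree, and let $W_i$ be its path from $o$ to $i$. Appending $W_i$ identifies $\Gamma_r(G)$ with $F_i$. Under these identifications, $v\mapsto vj$ is right multiplication by the class $\gamma_{ij}$ of the closed walk formed by $W_i$, the edge $ij$ and the reverse of $W_j$. The elements $\gamma_{ij}$ generate the group, and they equal the identity on tree edges.

If the group is amenable, place the same distribution $\nu$ from Definition 1 on every fibre. This gives $D(\mu)\le\varepsilon/2$.

Conversely, view the restrictions of an averaging weight $\mu$ to the fibres as distributions on the group. Following tree edges shows that each is within $\ell^1$-distance $2M D(\mu)$ of the restriction to $F_o$. That restriction therefore satisfies Definition 1 with $\varepsilon=(4M+2)D(\mu)$.

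**Part (c).** We use two classical facts, both presented in [16].

- (Novikov–Boone.) There is a finitely presented group $U$ with undecidable word problem.
- (Adian–Rabin.) Given a finite presentation of a group $\Lambda$ and a word $\omega$, one can effectively add finitely many generators and relators to obtain a group $\Lambda_\omega$ with the following property. If $\omega=1$ in $\Lambda$, then $\Lambda_\omega$ is trivial. Otherwise the natural map $\Lambda\to\Lambda_\omega$ is injective.

Fix a connected $d$-regular graph $H$ with $2/d\le\varepsilon$ and no cycle of length at most $r$. Let $\Lambda$ be the free product $\pi_1(H)*U$, and let $\omega$ be a word in the generators of $U$. We construct a graph $G\supseteq H$ with $\Gamma_r(G)=\Lambda_\omega$.

At the base vertex of $H$, attach a new cycle of length $r+1$ for each generator of $\Lambda_\omega$ other than the free generators of $\pi_1(H)$. The resulting graph $H'$ has no cycle of length at most $r$, and $\pi_1(H')$ is free on the generators of $\Lambda_\omega$.

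Represent each relator by a closed walk $(v_{a,0})_{a\in\mathbb Z/\ell}$ in $H'$, adding backtracks if needed so that $\ell\ge3$. For this relator, add new vertices $v_{a,h}$ with $h\in1:r$, a new apex $v_*$, and the triangles

$$\{v_{a,h},v_{a+1,h},v_{a+1,h+1}\},\quad\{v_{a,h},v_{a,h+1},v_{a+1,h+1}\}\quad(h\in0:r-1),\qquad\{v_{a,r},v_{a+1,r},v_*\}.$$

The resulting simplicial complex $X$ is $H'$ with one disc attached along each relator. Hence $\pi_1(X)=\Lambda_\omega$. Let $G$ be the graph formed by its vertices and edges.

Every closed walk of length at most $r$ in $G$ is contractible in $X$. If it visits an apex, it cannot reach layer $0$, so it stays inside an open disc. If it avoids all apexes, the deformation retraction $v_{a,h}\mapsto v_{a,0}$ takes it to a closed walk of length at most $r$ in $H'$, which is contractible. Conversely, the boundary of each triangle has length $3\le r$. Thus $\Gamma_r(G)$ and $\pi_1(X)$ are the same quotient of $\pi_1(G)$.

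If $\omega=1$, then $\Gamma_r(G)$ is trivial and $\beta_r(G)=0$. Otherwise $\pi_1(H)$ embeds in $\Gamma_r(G)$. A cycle in the preimage of $H$ would give a nontrivial element of the kernel, so this preimage is a forest. By (7), $\beta_r(G)\ge1-2/d\ge1-\varepsilon$. An algorithm distinguishing the two cases would solve the word problem in $U$. ∎

## Appendix B: Proof of Theorem 4

### B.1 The upper bound

Let $\phi\in K_r+K$ be supported on subsystem $o$, which we take as the base vertex. Then there are admissible signals $\varrho,w$ on $G$ and $\tilde\varrho,\tilde w$ on $G_r$ with

$$(L\varrho+w+\phi)\circ\pi=L\tilde\varrho+\tilde w. \tag{8}$$

By (3), it suffices to prove $(1-q^{k+1})\phi\in2K$.

Let $h(i)$ be the distance from $o$ to $i$, and let $v_i$ be the class of a shortest path from $o$ to $i$. If $i\sim j$ and $h(i)+h(j)+1\le r$, then $v_ij=v_j$. This covers all edges with $h(i),h(j)\le k$, except possibly those with $h(i)=h(j)=k$.

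Put $a_h=1-q^{k+1-h}$ for $h\in0:k$, and $a_h=0$ for $h>k$. Since $(1-q)/q=1/\kappa$,

$$a_h-a_{h+1}=(1-a_h)/\kappa\qquad(h\in0:k). \tag{9}$$

Set $\sigma_i=a_{h(i)}$ and $e_i=\sigma_i(\tilde\varrho_{v_i}-\varrho_i)$, so that $|e_i|\le2\bar\varrho_i$. Evaluating (8) at $v_i$ and multiplying by $\sigma_i$ gives

$$\sigma_i\phi_i=(Le)_i+\sigma_i(\tilde w_{v_i}-w_i)+\sum_{j\sim i}A_{ij}\epsilon_{ij}, \tag{10}$$

where

$$\epsilon_{ij}=\sigma_j(\tilde\varrho_{v_j}-\varrho_j)-\sigma_i(\tilde\varrho_{v_ij}-\varrho_j).$$

We claim that $|\epsilon_{ij}|\le2\bar\varrho_j(1-\sigma_i)/\kappa$. There are two cases.

- Suppose $v_ij=v_j$ or $\sigma_i\sigma_j=0$. Then $|\epsilon_{ij}|\le2\bar\varrho_j|\sigma_i-\sigma_j|$. By (9), $|\sigma_i-\sigma_j|$ is either zero or $(1-\max\{\sigma_i,\sigma_j\})/\kappa$, which gives the claim.
- Otherwise $h(i)=h(j)=k$, and $\epsilon_{ij}=a_k(\tilde\varrho_{v_j}-\tilde\varrho_{v_ij})$. By (9), $a_k=(1-a_k)/\kappa$, which again gives the claim.

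By (2), the last two terms of (10) are together bounded by $2\sigma_i\bar w_i+2(1-\sigma_i)\bar w_i=2\bar w_i$. The left side of (10) equals $a_0\phi_i$ for every $i$. Thus $a_0\phi\in2K$, as required.

### B.2 The lower bound on a given graph

Use the network (6) with the second row replaced by $p_i^+=\sum_{j\sim i}z_{ij}$. Let $\phi$ equal $\chi$ in the row of $p_o$ and zero elsewhere. Choose inputs, initial values of $p,\xi$ and measurement errors as in the proof of Theorem 2, and set $w=0$ in the $\xi$-rows.

On $G_r$, give the copy of $z_{ij}$ at $v$ the value $c_{ij}g(v,vj)\chi/2$. This healthy run has $p_i^+=b_i\chi/2$ and $\xi=0$.

On $G$, take the antisymmetric flow on a spanning tree that has net outflow $b_i/2$ at each $i\ne o$. Its values have magnitude at most $\sum_i|b_i|/2\le\sum_ec_e=1$, and its net outflow at $o$ is $b_o/2-\beta$. Let $z$ be this flow multiplied by $\chi$. With the fault $\beta\phi$, the record equals that of the healthy run on $G_r$. Hence $\alpha_r(\phi)\ge\beta$.

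The $z$-terms cancel in $\sum_ip_i^+-\sum_e\xi_e^+$. As in the proof of Theorem 2, this gives $\alpha_c(\phi)\le2|E|/\kappa+2(M+|E|)\eta$. Let $\eta\to0$.

### B.3 Sharpness of the upper bound

Let $H$ be a connected bipartite $d$-regular graph, with $d\ge3$, sides $V_1,V_2$ of size $N$, and no cycle of length at most $r$. A component of the bipartite double cover of a graph from [15] has these properties. Add a vertex $o$, and join it to each $a\in V_1$ by a separate path $o,a^1,\dots,a^k=a$. Every new cycle has length at least $2k+2>r$. So, for the resulting graph $G$, the cover $G_r$ is a tree.

The subsystems are

$$\begin{aligned}
b\in V_2:&\qquad z_{ba}^+=u_{ba}+w\quad(a\sim b),&& p_b^+=\tfrac1d\textstyle\sum_{a\sim b}z_{ba},\\
a^h,\ h\in1:k:&\qquad z_{a,h}^+=u_{a,h}+w,&&\xi_{a,h}^+=z_{a,h+1}-z_{a,h}/q+w,\\
o:&\qquad \xi_o^+=\tfrac1N\textstyle\sum_{a\in V_1}z_{a,1}+w.
\end{aligned}$$

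Here $z_{a,k+1}$ abbreviates the average of $z_{ba}$ over the $d$ neighbours $b$ of $a$ in $H$. The bounds for the $z$-, $p$- and $\xi$-rows are those of (6), so (2) holds. Let $\phi$ equal $\chi$ in the row of $\xi_o$ and zero elsewhere. Put $\theta=1-2/d$, and recall that $1/q=1+1/\kappa$. Inputs, initial values of $p,\xi$ and measurement errors are chosen as before.

*Faulty run on $G$.* Set every $z$-state to $-\theta\chi$ and every disturbance in a $\xi$-row to $-\theta\chi/\kappa$. With the fault $(2\theta/q)\phi$, this gives

$$p_b^+=-\theta\chi,\qquad\xi_{a,h}^+=0,\qquad\xi_o^+=\theta\chi/q. \tag{11}$$

*Healthy run on $G_r$.* Each component of the preimage of $H$ is an infinite $d$-regular tree. Choose a ray in it, direct the ray towards infinity, and direct all other edges towards the ray. Every vertex then has exactly one outgoing edge.

Set a copy of $z_{ba}$ to $\chi$ if its edge leaves the copy of $b$, and to $-\chi$ otherwise. These values average to $-\theta\chi$ around each copy of $b$, and to $\theta\chi$ around each copy of $a$. Set all copies of $z_{a,h}$, $h\in1:k$, to $\theta\chi$, and all disturbances in $\xi$-rows to $\theta\chi/\kappa$. This run also satisfies (11). Therefore $\alpha_r(\phi)\ge2\theta/q$.

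*Centralized test.* In any run on $G$, the $z$-terms telescope to zero in

$$\xi_o^++\frac1N\sum_{a\in V_1}\sum_{h=1}^kq^h\xi_{a,h}^+-\frac{q^k}N\sum_{b\in V_2}p_b^+ .$$

Under the fault $\alpha\phi$, the measured value of this expression differs from $\alpha\chi$ by at most

$$\tau=\frac1\kappa\sum_{h=0}^kq^h+(k+2)\eta=\frac{1-q^{k+1}}q+(k+2)\eta.$$

Hence $\alpha_c(\phi)\le2\tau$. Letting $\eta\to0$ gives

$$P_r^1(G,\kappa)\ge\frac{1-2/d}{1-q^{k+1}},$$

and letting $d\to\infty$ completes the proof. ∎
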